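# UNEQUAL CURVATURES CAN LOCK GILBERT'S PROCEDURE INTO ITS WORST-CASE RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper concerns Gilbert's procedure [4] for finding the point $z^*$ of a compact convex set $K$ nearest the origin. With exact line search it is the Frank–Wolfe method [1] applied to $|z|^2$. In the computations for Example 3 of [4], $K$ is a paraboloid at distance $\nu$ from the origin, with principal radii of curvature $\lambda_2,\lambda_3$ at $z^*$, the larger being $\bar\lambda$. The convergence is irregular and much faster than the bounds predict. Gilbert inferred that its speed is governed by $\bar\lambda/\nu$ and hardly depends on $\lambda_2/\lambda_3$. The question considered here is whether this ratio can affect the order of convergence.

It can. On a paraboloid with equal radii, if $\bar\lambda/\nu$ avoids a set of finite measure, almost every start near $z^*$ needs asymptotically $O((\bar\lambda/\nu)^{1/2}\log^2(\bar\lambda/\nu))$ steps per digit. But for an open dense set of ratios between $2+\sqrt3$ and $2+\sqrt5$, and all small $\nu>0$, an *open set* of starting points needs order $\bar\lambda/\nu$ steps per digit. For these ratios and $\nu=0$, an open set of starting points has $|z_k|^2$ of exact order $k^{-2}$. The slow behavior occurs on every convex body which is $C^2$ near $z^*$ and has such radii, and it survives small relative errors in all the step sizes.

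For strongly convex sets these slow orders match the upper bounds of Levitin and Polyak [7] and of Garber and Hazan [2]. The closest earlier work is that of Halbey et al. [6], who proved a $k^{-2}$ lower bound for projection onto a ball, and for affine images of that problem, from a start depending on the horizon. A single start serving for all horizons is also known; see [12, Appendix B.5]. These trajectories are unstable. In [6], 1000 slow steps require about 300 digits, while ordinary runs are reported to converge more nearly like $k^{-4}$. Pokutta [10] analyzes this sensitivity and obtains a measure-zero result for such slow trajectories in the disk. The oracle lower bounds of Grimmer and Liu [5] use sets and dimensions which change with the horizon. In the present examples the body is fixed, smooth and three-dimensional, and the slow starting points have positive probability.

The contents are as follows: in §2 the procedure is reduced to a rational map; in §3 the results are stated; in §4 the map is shown to have attracting cycles; in §5 equal radii are treated; and in §6 the results are applied to quadratic forms on a ball.

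**2. Preliminaries, the reduced map.** As in [4], $s(-z)$ denotes a point of $K$ minimizing the inner product with $z$, and

$$\beta(z)=\frac{z\cdot(z-s(-z))}{|z-s(-z)|^2},\qquad z_{k+1}=z_k+\alpha_k(s(-z_k)-z_k). \tag{2.1}$$

The procedure stops if $z_k=z^*$. The step $\alpha_k$ is any number in

$$I(z_k)=[\min\{\delta\beta(z_k),1\},\ \min\{(2-\delta)\beta(z_k),1\}],$$

where $0<\delta\le1$ is fixed. Exact line search is the case $\delta=1$. A prime will denote the value of a quantity after one step.

Let $K_0\subset E^1\times E^{n-1}$ be compact and convex. Assume that near the origin it coincides with $\{(h,x)\mid h\ge\varphi(x)\}$, where $\varphi$ is $C^2$ and

$$\varphi(x)=\tfrac12x\cdot\Lambda^{-1}x+o(|x|^2),\qquad \Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_n)>0. \tag{2.2}$$

Take $K=K_0+(\nu,0)$ with $\nu\ge0$, so that $z^*=(\nu,0)$. Put $\bar\lambda=\max\lambda_i$, and let $e=|z|-\nu$ be the error. For $z=(\nu+h,x)$ with $h>0$, define

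$$H=\nu+h,\qquad \xi=\frac{\Lambda^{1/2}x}{H\sqrt{2h}}.$$

DEFINITION. The *reduced map* is

$$N(\xi)=\xi-\frac{\Lambda\xi}{m(\xi)},\qquad m(\xi)=\frac{2\,\xi\cdot\Lambda\xi}{1+|\xi|^2},\qquad \xi\ne0. \tag{2.3}$$

An *attracting cycle* is a periodic orbit of $N$ whose multipliers all have modulus less than one.

The map $N$ depends only on the ratios of the radii. In one variable it is Newton's method for $\xi^2+1=0$, which is classically conjugate to angle doubling. In general it acts on the weights $(1,\xi_1^2,\xi_2^2,\dots)$ as steepest descent with halved steps does for the spectrum $(0,\lambda_2,\lambda_3,\dots)$. Chaotic behavior of such relaxed recursions is explored in [11].

LEMMA 1. *Let $\xi$ range over a compact set not containing $0$, and let $\alpha=\omega\beta(z)$, $0\le\omega\le2$. As $H\to0$, the point $z$ is interior to $K$, $\beta(z)=O(H)$, $h'/h\to1$, and, uniformly,*

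$$\xi'=\xi-\frac{\omega\Lambda\xi}{m(\xi)}+o(1), \tag{2.4}$$

$$\frac1{e'}-\frac1e=\Big(1+\frac\nu e\Big)\Big(\omega(2-\omega)\frac{1+|\xi|^2}{2m(\xi)}+o(1)\Big). \tag{2.5}$$

*Proof.* Since $\varphi(x)=O(H^2h)$, the point is interior. The vector $y=x/H=\sqrt{2h}\,\Lambda^{-1/2}\xi$ is small, and the contact point is determined by $\nabla\varphi=-y$. Hence

$$z-s(-z)=\big(h(1-|\xi|^2+o(1)),\ \sqrt{2h}\,(\Lambda^{1/2}\xi+o(1))\big).$$

It follows that

$$z\cdot(z-s(-z))=Hh(1+|\xi|^2+o(1)),\qquad \beta=H(1/m+o(1)).$$

Thus $h'/h$ and $H'/H$ are $1+O(H)$, and (2.1) gives (2.4). Also $e/h$, $e'/h$, $|z|/H$ and $|z'|/H$ tend to one. Now (2.5) follows from

$$|z|^2-|z'|^2=\omega(2-\omega)\,\beta\;z\cdot(z-s(-z)).$$

For the unit disk, the cycle $\xi=\pm1/\sqrt3$ has $m=1/2$, and (2.5) gives the constant $4/3$ found in [6]. Deviations from this cycle double at each step, which accounts for the precision needed there.

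**3. The effect of the ratio of the radii.** In one variable every cycle of $N$ is repelling. The main result is that this fails in two.

THEOREM 1. (i) *For $n=3$ there is an open dense subset $\mathcal R$ of $(2+\sqrt3,\,2+\sqrt5)$ such that $N$ has an attracting cycle whenever $\lambda_2/\lambda_3\in\mathcal R$.*

(ii) *For every $n\ge3$, the radii for which $N$ has an attracting cycle form a nonempty open set.*

THEOREM 2. *Let $K_0$ satisfy (2.2), and suppose $N$ has an attracting cycle. There are $c_1,c_2>0$ and $\delta_0<1$, depending only on the ratios of the radii, and $\eta>0$, depending on $K_0$, with the following property. For each $0\le\nu<\eta$ there is an open set $Z\subset K$, with $z^*$ in its closure, such that for all $z_0\in Z$, $\delta\ge\delta_0$, $\alpha_k\in I(z_k)$ and $k\ge0$:*

(i) *if $\nu=0$,*

$$\frac{c_1k}{\bar\lambda}\le\frac1{|z_k|}-\frac1{|z_0|}\le\frac{c_2k}{\bar\lambda};$$

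(ii) *if $\nu>0$,*

$$\Big(1+\frac{c_1\nu}{\bar\lambda}\Big)^k\le\frac{1+\nu/e_k}{1+\nu/e_0}\le\Big(1+\frac{c_2\nu}{\bar\lambda}\Big)^k.$$

*Proof.* The cycle has a bounded open neighborhood $W$ with $0\notin\overline W$ and $N(\overline W)\subset W$. Let

$$Z=\{z\mid h>0,\ |z|<\eta,\ \xi\in W\}.$$

Since $H\le|z|$ and $|z_k|$ decreases, Lemma 1 shows that $Z$ is invariant when $\eta$ and $1-\delta_0$ are small. On $Z$, (2.5) gives

$$c_1(1+\nu/e)\le\bar\lambda(1/e'-1/e)\le c_2(1+\nu/e).$$

Both assertions follow by induction.

For $\nu>0$, measure the asymptotic cost per digit by

$$S(z_0)=\limsup_{k\to\infty}\frac{k}{\log(1/e_k)},$$

with $S=0$ if the process is finite. Theorem 2 gives $S\ge\bar\lambda/(c_2\nu)$ on $Z$. The case of equal radii is quite different.

THEOREM 3. *There are an absolute constant $C$ and a set $\mathcal E\subset(0,\infty)$ of finite measure with the following property. Let $\varphi(x)=|x|^2/(2\lambda)$, $\nu>0$, $\lambda/\nu\notin\mathcal E$ and $\delta=1$. Then for almost every $z_0\in K$ in some neighborhood of $z^*$,*

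$$S(z_0)\le C(\lambda/\nu)^{1/2}\log^2(\lambda/\nu).$$

This is consistent with Table 1 of [4], where $\lambda/\nu=10,100,1000$ require $41,111,340$ steps to reach an error of $10^{-6}$.

**4. Proof of Theorem 1.** The plan is to find a saddle at infinity, to steer its unstable curve through the origin, and to use the fact that points near the origin are thrown back toward infinity. The creation of attracting cycles by such a return is modeled on the work of Gavrilov and Shilnikov [3] and Newhouse [9] on homoclinic tangencies. Their theorems are not used.

Let $n=3$ and normalize

$$\Lambda=\operatorname{diag}(a,b),\qquad a=1+d,\quad b=1-d,\qquad \tfrac59\le d\le\tfrac58.$$

The ratios in the theorem correspond to the subinterval $J_0=(1/\sqrt3,(\sqrt5-1)/2)$. Since $N$ commutes with the coordinate reflections, it has the same square as

$$T(\xi)=\big((a/m-1)\xi_1,\ (1-b/m)\xi_2\big), \tag{4.1}$$

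and it suffices to study $T$.

Both axes are invariant. With $\xi_i=\cot\phi$, the map on the first axis is $\phi\mapsto-2\phi$ and on the second $\phi\mapsto2\phi$. These maps do not depend on $d$ and have no critical points, and the iterated preimages of any point are dense. The first axis contains the fixed point $B=(1/\sqrt3,0)$, where $m=a/2$. Its multipliers are $-2$ and $\kappa_B=1-2b/a\in(0,1)$.

Near infinity use $t=1/\xi_2$ and $w=\xi_1/\xi_2$. Then

$$t'=\frac{m}{m-b}\,t,\qquad w'=\frac{a-m}{m-b}\,w,\qquad m=\frac{2(aw^2+b)}{1+w^2+t^2}. \tag{4.2}$$

There is a fixed point $A=(0,w_A)$ with $m=1$, where $w_A>0$ and $w_A^2=(2d-1)/(2d+1)$. Its Jacobian matrix is $\operatorname{diag}(1/d,\kappa_A)$, where $\kappa_A=d^{-2}-3\in(-1,1)$. The interval $J_0$ is chosen so that

$$0<|\kappa_A|<d^2,\qquad d\in J_0. \tag{4.3}$$

Recall Poincaré's parametrization of the unstable curve of an analytic saddle $P$. Let the multipliers satisfy $|\kappa|<1<|\theta|$, and let $\mathbf e$ be an eigenvector for $\theta$. The limit

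$$\gamma(u)=\lim_{j\to\infty}T^j(P+\theta^{-j}u\mathbf e)$$

exists for small complex $u$, is analytic in $u$ and in parameters, and satisfies $T\gamma(u)=\gamma(\theta u)$. The following lemma is also standard.

LEMMA 2. *If $\kappa\ne0$, there are analytic coordinates $(u,v)$ at $P$, analytic in the parameter, in which $\gamma(u)=(u,0)$ and the stable curve is $u=0$. For $(u,v)$ in a small complex bidisc, the $j$th iterate $(u_j,v_j)$ of $(\theta^{-j}u,v)$ satisfies, uniformly and locally uniformly in the parameter,*

$$u_j\to u\,\psi_0(v),\qquad C^{-1}|\kappa^jv|\le|v_j|\le C|\kappa^jv|,$$

*where $\psi_0$ is analytic and $\psi_0(0)=1$.*

*Proof.* Let $\gamma^s$ be Poincaré's parametrization for the local inverse, and use the chart $\gamma(u)+\gamma^s(v)-P$. In it,

$$u'=\theta u(1+O(|v|)),\qquad v'=\kappa v(1+O(|u|+|v|)).$$

By induction $|u_i|\le2|\theta|^{i-j}|u|$ and $|v_i|\le\bar\kappa^{\,i}|v|$ for $i\le j$, with $\bar\kappa<1$. The products of the correction factors are therefore bounded above and below. For fixed $i$, $(u_i,v_i)\to T^i(0,v)$ as $j\to\infty$, so the first product converges by domination.

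From now on $\gamma(u,d)$ is the unstable curve of $A$, with $t=u+O(u^2)$. The coordinates of Lemma 2 are written $(u,v)$ at $A$ and $(U,V)$ at $B$. The curve $V=0$ is the first axis.

To follow $\gamma$, introduce

$$r=\frac{1-m}{d},\qquad q=\frac{a\xi_1^2-b\xi_2^2}{a\xi_1^2+b\xi_2^2},\qquad D=1+2qr+r^2.$$

The identity $1+|\xi'|^2=|\Lambda\xi|^2/m^2$ gives

$$m'=\frac{2d^2D}{1+dq},\qquad 1-q'=\frac{(1-q)(1-r)^2}{D},\qquad q'-q=\frac{2r(1-q^2)}{D}. \tag{4.4}$$

At $A$, $r=0$ and $q=q_A=2d-1/d$. Thus $1+dq_A=2d^2$ and $-7/10<q_A<0$. Let

$$\Omega=\{\xi\mid \xi_1>0,\ r>0,\ q>q_A\}.$$

Comparing coefficients in (4.2) shows that along $\gamma$,

$$w=w_A+\frac{2w_A}{3d(1+w_A^2)}\,t^2+O(t^3).$$

Hence $w'>w>w_A$ for small $t>0$. It follows that $\gamma(u,d)\in\Omega$ for $0<u<u_0$, with $u_0$ independent of $d$.

The *exit time* of a point of $\Omega$ is the first $k$ with $r_k<0$. A point with no exit time is *confined*. Until exit, $q$ does not decrease and $\xi_1$ stays positive, so the orbit is defined. Having an exit time is an open condition in $(\xi,d)$.

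LEMMA 3. (i) *A confined orbit has $r_k>0$ for all $k$. On the other points of $\Omega$, the parity of the exit time is locally constant.*

(ii) *A confined orbit converges to $B$. Near $B$, locally uniformly in $d$, a point is confined if and only if $U=0$.*

(iii) *If $d>4/7$, a confined orbit starting off the first axis never reaches it.*

(iv) *If $d=5/9$, no point with $r+q=0$ is confined.*

*Proof.* For (i), suppose $r\ge0$, $q>q_A$ and $r'=0$. It will first be shown that $q'>2/3$. By (4.4), $D>1$, so $r>\max\{0,-2q\}$. Also $r$ is the unique positive root of the quadratic $p(r)=2d^2D-1-dq$, which is negative at zero. The value $p(7/5)$ increases with $q$ and is positive at $q=q_A$. Thus $r<7/5$. There are three cases.

- If $r\ge1$, then $1-q'<2(2/5)^2<1/3$.
- If $r<1$ and $q\le0$, then $p(1/2)=\frac52d^2-1+d(2d-1)q<0$. Thus $r>1/2$ and $1-q'<(1+r/2)(1-r)^2<5/16$.
- If $r<1$ and $q>0$, then $p(2/5)=\frac{58}{25}d^2-1+d(\frac85d-1)q<0$. Thus $r>2/5$ and $1-q'\le(1-r)^2/(1+r^2)<9/29$.

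Next, starting from $r=0$ and $q>2/3$, (4.4) gives $q'=q$, $m'=2d^2/(1+dq)<1$, and

$$m''-1=r'\big(m'(2q+r')-d\big)>0,$$

since $3dq>1$. Thus if $r_k=0$ before exit, then $r_{k+1}>0>r_{k+2}$. A small perturbation can therefore change an exit time only by two. This proves (i).

On a confined orbit $q_k$ has a limit $q_\infty>q_A$. If $q_\infty<1$, the last equation in (4.4) gives $r_k\to0$, while the first then gives $\lim m_k<1$, a contradiction. So $q_k\to1$.

For $q=1$, put $m=a(1+\cos\phi)$, $0\le\phi\le\pi$. While $m<a$, the recursion is $\phi'=2\pi-2\phi$. Hence the only orbit with $m\le1$ throughout is $m=a/2$. By compactness and the continuity of (4.4), confined points with $q$ near $1$ are near $B$. Since $q$ does not decrease, their orbits stay near $B$, which forces $U=0$. The converse is clear, and (ii) follows.

An orbit reaches the first axis only from $r=1$. Then

$$m'=\frac{4d^2(1+q)}{1+dq}>2(1+q_A)=\frac{2a(2d-1)}{d}.$$

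For $d>4/7$ this exceeds $a/2$, so the orbit is not confined. This proves (iii).

For $d=5/9$, (4.4) reads

$$r'=\frac95-\frac{10(1+2qr+r^2)}{9+5q}. \tag{4.5}$$

Suppose a confined point has $q_0=-r_0$. Then $q_1=r_0>0$. Also $r_1\ge0.58$, because $10r_0^2-6.1r_0+0.98$ has negative discriminant. Since $r_1<9/5$, it follows that $q_2\ge2r_1/(1+r_1^2)>0.8$.

For $q,r\ge0$, the right side of (4.5) decreases in $r$ and, for fixed $r$, is monotone in $q$. Evaluate it at $q=0,1$ for the next step and at $q=0.8,1$ thereafter. This gives successively

$$r_2\le0.32,\qquad r_3\ge0.55,\qquad r_4\le0.13,\qquad r_5\ge0.85,\qquad r_6<0.$$

The contradiction proves (iv).

LEMMA 4. *Every open interval $J\subset J_0$ contains a value $d_0$ for which, with suitable $L$ and $\bar u>0$, the map $X(u,d)=T^L\gamma(u,d)$ is analytic near $(\bar u,d_0)$, vanishes there, and has linearly independent partial derivatives $X_u,X_d$ there. The number $\bar u$ may be taken arbitrarily small.*

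*Proof.* Suppose $\gamma(u_*,d_*)$ is confined. By Lemma 3(i) and (ii), there is a $k$ such that, near $(u_*,d_*)$, confinement is equivalent to the analytic equation

$$U(T^k\gamma(u,d))=0. \tag{4.6}$$

The order of a zero in $u$ does not depend on the large integer $k$.

Let $\mathcal C$ be the closed set of $d\in[5/9,5/8]$ for which $\gamma(u,d)$ is confined for every $u\in(0,u_0)$. For such $d$ the curve extends by iteration to all $u>0$, and it runs from $A$, where $r+q<0$, to a neighborhood of $B$, where $r+q>0$. By Lemma 3(iv), $5/9\notin\mathcal C$.

Moreover, $\mathcal C$ contains no interval. Otherwise let $d_*>5/9$ be the left end of a maximal one. Near each $(u_*,d_*)$, equation (4.6) holds for all $d\ge d_*$, and therefore identically. Cover $[u_0/4,u_0/2]$ by finitely many such neighborhoods. Since this interval meets every orbit on the curve, $\mathcal C$ extends to the left of $d_*$, a contradiction. So $J$ may be shrunk to miss $\mathcal C$.

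Fix $d\in J$. The set of $u$ having a neighborhood of confined values is open, and by (4.6) it is also closed in $(0,u_0)$. It is therefore empty, and the confined values are isolated zeros of finite order.

At least one zero has odd order. Indeed, the parity of the exit time is constant on each of the halves $U>0$ and $U<0$ of a neighborhood of $B$, so it does not change across a zero of even order. But it cannot be constant along the curve, since the exit time of $\gamma(du,d)$ is one more than that of $\gamma(u,d)$.

Among the zeros of odd order with $d\in J$, choose one of least order $l$. For nearby $d$ there are exactly $l$ complex zeros close to it. One of them is real and of odd order, and hence of order $l$. After shrinking $J$, the left side of (4.6) can thus be written $p^l$, where $p$ is a local parameter on the curve, analytic in $(u,d)$. By Lemma 3(iii), $V\ne0$ at $p=0$.

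Put $p^l=(-2)^{-j}P^l$ and iterate $j$ more times. By Lemma 2, the resulting arcs converge, with their derivatives in $P$, to an arc of the first axis through $B$ which is regularly parametrized for $P\ne0$.

Choose a point of this arc, other than $B$, which some iterate of $T$ sends to $(1,0)$. Along the axis, $m-a$ has a simple zero at $(1,0)$. Shrink $J$ so that the factors $1-b/m$ on this finite orbit stay away from zero. This is possible because the values of $m/a$ on it do not depend on $d$.

For large $j$ the implicit function theorem now gives a simple zero $u=u_j(d)$ of $m-a$ on the iterated curve, analytic in $d\in J$. By (4.1), the next image of the curve crosses the second axis transversally at a point $(0,\rho_j(d))$. By Lemma 2,

$$C^{-1}\kappa_B(d)^j\le|\rho_j(d)|\le C\kappa_B(d)^j.$$

Since $\kappa_B$ is strictly increasing, $\rho_j$ is nonconstant for large $j$.

By density, there is a $d_0\in J$ at which $\rho_j$ has nonzero derivative and $(0,\rho_j(d_0))$ is an iterated preimage of the origin. On the second axis $m<2b<a$, so the Jacobian matrix of $T$ is diagonal and nonsingular. Continuing the iteration to the origin therefore gives a map $X$ with

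$$X(u_j(d),d)=(0,\sigma(d)),\qquad \partial X_1/\partial u\ne0,$$

where $\sigma$ has a simple zero at $d_0$. This proves independence. Finally, $\bar u$ may be replaced by $d_0^{\,i}\bar u$ if $L$ is replaced by $L+i$.

The next lemma describes the return from the origin to $A$.

LEMMA 5. *Let $d_0\in J_0$. There are $u_1>0$, an open convex sector $\Sigma$, and a positive analytic function $\tau$ on $\Sigma$, homogeneous of degree one, such that:*

(i) *$\tau(\zeta)/|\zeta|\to\infty$ as the direction of $\zeta$ approaches either side of $\Sigma$;*

(ii) *if $\varepsilon=d_0^{\,j}$, $d=d_0+O(\varepsilon)$ and $j\to\infty$, the coordinates $(u^+,v^+)$ at $A$ of $T^{j+1}(\varepsilon\zeta)$ satisfy*

$$u^+\to\tau(\zeta),\qquad \varepsilon^{-2}v^+\to0,$$

*uniformly, together with first derivatives in $\zeta$, on compact subsets of $\{\tau<u_1\}$.*

*Proof.* Take $d=d_0$ at first. On $t=0$, (4.2) reduces to

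$$g(w)=w\,\frac{a-2b-aw^2}{b+(2a-b)w^2}.$$

Let $w_+$ be its positive zero. On $(0,w_+)$,

$$0<g(w)^2\le\frac{(a-2b)^2}{4b(2a-b)}\le\frac{49}{276}<\frac3{13}\le\frac ba,$$

and

$$wg(w)-w_A^2=\frac{(w^2-w_A^2)(b-aw^2)}{b+(2a-b)w^2}.$$

Also $g(w)/w$ decreases and equals one at $w_A$. Thus, if $w^2<b/a$ and $w\ne w_A$, the value $g(w)$ lies strictly between $w$ and $w_A^2/w$. So $|\log(w/w_A)|$ decreases from the first iterate on, and every orbit in $(0,w_+)$ converges to $w_A$.

Let $\chi(w)=d\,m/(m-b)$, evaluated at $t=0$. Since $\chi(w_A)=1$, the product

$$\psi(w)=\prod_{i\ge0}\chi(g^i(w))$$

is positive and analytic on $(0,w_+)$. As $w\to0$, the orbit spends arbitrarily long near $0$, where $\chi(0)=2d>1$, before entering a fixed compact subset of $(0,w_+)$. Hence $\psi(w)\to\infty$. The same holds as $w\to w_+$, because then $g(w)\to0$.

For $\zeta_2<0$ put $w(\zeta)=a\zeta_1/(b|\zeta_2|)$ and $t(\zeta)=2\,\zeta\cdot\Lambda\zeta/(b|\zeta_2|)$. Define

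$$\Sigma=\{\zeta\mid\zeta_2<0,\ 0<w(\zeta)<w_+\},\qquad \tau(\zeta)=t(\zeta)\,\psi(w(\zeta)).$$

Then (i) holds.

Now let $d=d_0+O(\varepsilon)$, so that $d^j/\varepsilon\to1$. By (4.1), $T(\varepsilon\zeta)$ has $t=d^j(t(\zeta)+o(1))$ and $w=w(\zeta)+o(1)$. After a large fixed number $i$ of further steps the point is in the chart at $A$, with

$$u=d^{\,j-i}\Big(t(\zeta)\prod_{k<i}\chi(g^k(w(\zeta)))+o(1)\Big).$$

If $u_1$ is small, Lemma 2 applies to the remaining $j-i$ steps. The limit of $u^+$ does not depend on $i$, and letting $i\to\infty$ identifies it as $\tau(\zeta)$. By (4.3), $v^+=O(|\kappa_A|^j)=o(\varepsilon^2)$. These estimates hold for $\zeta$ in a complex neighborhood of the compact set, so they also hold for derivatives.

*Completion of the proof.* Take $d_0,\bar u,L$ from Lemma 4, with $4\bar u<u_1$. Let $G(u,v,d)$ be the image under $T^L$ of the point with coordinates $(u,v)$ at $A$. The line $\{X_d+pX_u\}$ misses the origin, so either it or its negative meets $\Sigma$. Replacing $G$ by $-G$ if necessary, assume the former.

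By Lemma 5(i), the analytic function $\tau_1(p)=\tau(X_d+pX_u)$ tends to infinity at both ends of its interval of definition. Let $\tau_0$ be its minimum. Choose $p_-<p_+$ close to a minimizer, so that

$$\frac{d\tau_1}{dp}(p_-)<0<\frac{d\tau_1}{dp}(p_+),\qquad \tau_1<2\tau_0\ \text{ on }[p_-,p_+].$$

Put $c_-=\bar u/(2\tau_0)$ and $c_+=2\bar u/\tau_0$. Then $c_-\tau_1<\bar u<c_+\tau_1<u_1$ on $[p_-,p_+]$.

For $(p,c,y)$ in the box $[p_-,p_+]\times[c_-,c_+]\times[-1,1]$ and $\varepsilon=d_0^{\,j}$, set

$$d=d_0+c\varepsilon,\qquad u=\bar u+c\varepsilon p,\qquad v=\varepsilon^2y.$$

Then $G=c\varepsilon(X_d+pX_u)+O(\varepsilon^2)$. Consider the return map $F=T^{j+1}\circ G:(u,v)\mapsto(u^+,v^+)$, and let $\partial F$ be its Jacobian matrix at fixed $d$. By Lemma 5, the first row of $\partial F$ is $O(1/\varepsilon)$ and the second is $o(\varepsilon)$. Therefore

$$\det\partial F\to0. \tag{4.7}$$

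The same lemma gives, uniformly on the box,

$$\big(\varepsilon\operatorname{tr}\partial F,\ \ u^+-u,\ \ \varepsilon^{-2}(v-v^+)\big)\to\Big(\frac{d\tau_1}{dp},\ \ c\tau_1(p)-\bar u,\ \ y\Big).$$

For large $j$, each of the three continuous functions on the left has opposite signs on the corresponding pair of opposite faces. By the Poincaré–Miranda theorem [8], they have a common zero.

This zero is a fixed point of $F$ at which $\partial F$ has trace zero. By (4.7), both multipliers have modulus $|\det\partial F|^{1/2}<1$. The point is finite since $u>0$, and its orbit avoids the origin. Since $T$ is odd, $F$ represents $\pm T^{L+j+1}$, and $F^2$ represents an iterate of $N$. So $N$ has an attracting cycle for some $d\in J$. Attracting cycles persist under small changes of $\Lambda$, and $J$ was arbitrary. This proves (i).

For (ii), regard this cycle as lying in a coordinate plane of $E^{n-1}$. Since $m$ is even in each coordinate, the additional multipliers are $\prod_k(1-\lambda_i/m_k)$, $i\ge4$, where $m_k$ runs over the values of $m$ on the cycle. They lie in $(0,1)$ if $\lambda_i<\min_k m_k$. Openness again follows from persistence.

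**5. Proof of Theorem 3.** By scaling take $\nu=1$. It may be assumed that $\lambda$ is large. In the local estimates below, constants may depend on $\lambda$. Let

$$\Gamma=|z|^2-1,\qquad M=1/\beta(z),\qquad Y=\frac{|x|^2}{H^2h}.$$

On $K\setminus\{z^*\}$ near $z^*$, one has $0\le Y\le2\lambda/H^2$, with equality on the right at boundary points. The contact point is $(1+\lambda hY/2,\,-\lambda x/H)$. Hence

$$\Gamma=h(2+h+H^2Y),\qquad M=\frac{(\lambda+H)^2Y+h(1-\lambda Y/2)^2}{H(1+(H+\lambda/2)Y)}.$$

The map $(h,Y)\mapsto(\Gamma,M)$ is a diffeomorphism near the segment $h=0$, $0\le Y\le2\lambda$. It takes this segment to $\Gamma=0$, $0\le M\le2\lambda$.

If $M\ge1$, then $\alpha=\beta$, and

$$h'=h(1-\beta+\beta\lambda Y/2),\qquad x'=x\,(1-\beta-\beta\lambda/H).$$

Substitution gives

$$\Gamma'=\Gamma R_1(\Gamma,M),\qquad M'=Q(M)+\Gamma R_2(\Gamma,M),\qquad Q(M)=\frac{2(M-1-\lambda)^2}{\lambda}, \tag{5.1}$$

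where $R_1,R_2$ are smooth up to $\Gamma=0$, and $0<R_1\le1$.

If $M\le1$, the step is *full*, that is, $\alpha=1$. Then $\Gamma'\le\Gamma/2$ by [4, (4.18)], and $z'$ is a boundary point. So either $z'=z^*$ or $M'=2\lambda+O(\Gamma)$.

Let $L(\lambda)$ be the least $i$ with $Q^i(2\lambda)\le1$. Each $Q^i(2\lambda)$ is a rational function of $\lambda$ which tends to infinity with $\lambda$, so equality occurs only for countably many $\lambda$. Put these in $\mathcal E$. If $L(\lambda)<\infty$ and $z_0$ is near $z^*$, it follows from (5.1) that a full step is followed by another $L(\lambda)+1$ steps later, unless the process ends. Thus

$$S(z_0)\le\frac{L(\lambda)+1}{\log2} \tag{5.2}$$

whenever one full step occurs. It remains to show that one almost always does, and to estimate $L(\lambda)$.

Let $R>\lambda$ solve $2R^2=\lambda(1+\lambda+R)$, and put

$$\cos^2\varepsilon=\lambda/R,\qquad M=1+\lambda+R\cos\phi,$$

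with $0<\varepsilon<\pi/2$. The interval $1\le M\le2\lambda$ corresponds to a compact subset of $0<\phi<\pi$, and $Q$ maps it into $[0,2\lambda]$. The equation $M'=Q(M)$ becomes $\sin\phi=\cos\varepsilon\,\sin(\phi'/2)$. The two inverse branches

$$F_0(\phi)=\arcsin(\cos\varepsilon\,\sin(\phi/2)),\qquad F_1=\pi-F_0$$

map $[0,\pi]$ into itself and satisfy

$$\Big|\frac{\partial F_i}{\partial\phi}\Big|\le\frac{\cos\varepsilon}{2}\min\Big\{1,\frac{\cos(\phi/2)}{\sin\varepsilon}\Big\},\qquad \Big|\frac{\partial F_i}{\partial\varepsilon}\Big|\le1. \tag{5.3}$$

Consider two orbits without full steps which start at the same small value $\Gamma_0$ and use the same branches for $j$ steps. By (5.1) and (5.3), their differences satisfy

$$|\Delta\phi'|\ge(2/\cos\varepsilon-C\Gamma_0)|\Delta\phi|-C|\Delta\Gamma|,$$

$$|\Delta\Gamma'|\le(1+C\Gamma_0)|\Delta\Gamma|+C\Gamma_0|\Delta\phi|.$$

Choose $c>0$ small and then $\Gamma_0$ small. The inequality $|\Delta\Gamma|\le c|\Delta\phi|$ is then preserved, and $|\Delta\phi'|\ge\sigma|\Delta\phi|$ for a fixed $\sigma>2$. The initial angles of orbits without full steps are thus covered by $2^j$ intervals of length $\pi\sigma^{-j}$, for every $j$. By Fubini's theorem and rotational symmetry, the corresponding starting points form a null set.

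Now vary the parameter. If $\phi_0(\varepsilon)$ is the angle belonging to $M=2\lambda$, the definition of $R$ gives

$$\lambda=\frac{\cos^4\varepsilon}{\sin^2\varepsilon\,(2+\cos^2\varepsilon)},\qquad \sin\frac{\phi_0}2=\tan\varepsilon\,\sqrt{1+\cos^2\varepsilon}. \tag{5.4}$$

In particular $d\phi_0/d\varepsilon\to2\sqrt2>5/2$ as $\varepsilon\to0$.

Restrict $\varepsilon$ to $[\varepsilon_0,2\varepsilon_0]$, with $\varepsilon_0$ small. If $L(\lambda)>j$, then $\phi_0$ lies in the range of a composition $\Phi$ of $j$ inverse branches. Let $\ell(\Phi)$ be the supremum of $|\partial\Phi/\partial\phi|$ over $\phi$ and these $\varepsilon$. By (5.3), $|\partial\Phi/\partial\varepsilon|\le2$. Two parameters with the same sequence of branches therefore satisfy

$$\tfrac52|\Delta\varepsilon|\le2|\Delta\varepsilon|+\pi\ell(\Phi).$$

So the set of $\varepsilon$ with $L(\lambda)>j$ has measure at most $2\pi\sum_\Phi\ell(\Phi)$.

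Let $p$ be the least integer with $\pi2^{-p-1}\le\sin\varepsilon_0$. Every composition of $p+2$ branches has $\ell\le2^{-p-2}$. The range of $F_1F_0^{\,p}$ lies within $\pi2^{-p-1}$ of $\pi$. Hence, by (5.3), the two compositions $F_iF_1F_0^{\,p}$ have $\ell\le2^{-p-3}$. For $j=k(p+2)$ it follows that

$$\sum_\Phi\ell(\Phi)\le(1-2^{-p-2})^k.$$

This is at most $\varepsilon_0^4$ for some $k=O(\varepsilon_0^{-1}\log(1/\varepsilon_0))$. Then $j=O(\lambda^{1/2}\log^2\lambda)$, with an absolute constant.

By (5.4), $|d\lambda/d\varepsilon|=O(\varepsilon^{-3})$, so the exceptional values of $\lambda$ have measure $O(\varepsilon_0)$. The sum over dyadic $\varepsilon_0$ is finite. Adding these values and a bounded initial interval to $\mathcal E$, and using (5.2), completes the proof.

**6. Application to quadratic forms on a ball.** By the change of variables in [4, §7], the results apply to other quadratic objectives. Let $\rho\in\mathcal R$, and minimize

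$$f(x)=(x_1+1)^2+\rho x_2^2+x_3^2$$

on the unit ball of $E^3$ by the Frank–Wolfe method with exact line search. The substitution $z=(x_1+1,\sqrt\rho\,x_2,x_3)$ turns this into (2.1) on an ellipsoid with $\nu=0$ and $\Lambda=\operatorname{diag}(\rho,1)$. By Theorems 1 and 2, there is a nonempty open set of starting points for which

$$0<\liminf_{k\to\infty}k^2f(x_k)\le\limsup_{k\to\infty}k^2f(x_k)<\infty.$$

This remains true if each step size is altered, randomly or deliberately, by a sufficiently small relative amount. Thus neither a uniformly random start nor sufficiently small noise in the line search can guarantee an almost sure improvement on the order $k^{-2}$ of [2], even on a three-dimensional ball with an objective of condition number below $4.24$.

The proof of Theorem 1 does not exhibit a particular member of $\mathcal R$, and it gives no lower bound on the measure of $\mathcal R$, the size of $Z$, or $1-\delta_0$. All three may be small, so there is no conflict with the computations in [4] and [6]. The rate from starting points outside $Z$, when the radii are unequal, is not determined here.
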